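# Learning uncertainty bounds for predictive control: optimal rates and the free distance of an ARX plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control (MPC) needs worst-case bounds on disturbances and prediction errors. Terzi, Fagiano, Farina and Scattolini estimate such bounds from data, prove convergence from below, and assume that an inflation factor covers the remaining gap. This paper determines how fast any method can close that gap. The plant is a stable scalar ARX system with denominator $A$. The process disturbance and the measurement noise are independent i.i.d. sequences, whose unknown zero-mean densities are within constant factors of uniform. Of the two noise bounds, only that of the sensor is known.

For a fixed plant with coprime polynomials, the optimal error after $N$ samples has order $N^{-1/\delta}$, where $\delta$ is the free distance of the real convolutional code generated by $(1,A)$. For almost every $A$ of degree $n$, $\delta=n+2$. The lower bound holds for every feedback experiment, even when the plant is known. A realization step followed by a linear program attains it for an unknown plant, and the resulting prediction bounds have this accuracy at all horizons simultaneously.

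Over an explicit class of plants with $\ell_1$ gain at most two, and with an order bound between $8\log^2N$ and $N^{1/4}$, the optimal error has order $1/\log^2N$.

## 1 Introduction

A robust controller is only as reliable as its uncertainty bounds. In the learning-based MPC scheme of Terzi, Fagiano, Farina and Scattolini [1], the sensor accuracy is known and the effect of the process disturbance is learned. For each horizon $p$, a Set Membership (SM) linear program gives an estimate $\underline\lambda_p$ of the best worst-case prediction error $\epsilon_p^*$. Theorem 1 of [1] shows that $\underline\lambda_p$ tends to $\epsilon_p^*$ from below, without a rate. The estimate is multiplied by a factor $\alpha>1$, and Assumption 4 of [1] postulates that the product is a valid bound. We ask how much inflation is unavoidable if the estimator and the experiment may both be redesigned.

Consistent estimation of a noise bound in linear regression goes back at least to [2]. For dynamical systems with exactly measured state, Li et al. [3, Corollary 3.6] learn the disturbance bound at rate $1/N$, up to logarithms. Zeng, Yu and Ozay [4] prove a $1/N$ lower bound for the system parameters in that setting. Measurement noise alone is treated in [5], and uncertainty sets that contain the observed data are fitted in [6]. Tsiamis and Pappas [7] show that poor excitation can make parameter estimation exponentially hard in the order. The obstruction found here is different, since it persists when the parameters are known.

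The closest statistical results concern the endpoint of a distribution observed through independent additive errors [8, 9]. For bounded errors, one can subtract the error bound from the sample maximum [9, Section 4.2]. In an ARX record, however, each measurement error enters several residuals. A learner can exploit this dependence, and a lower bound has to account for every way of doing so.

We show that one integer, the free distance $\delta$, determines the rate. When both noises are present, the rate $1/N$ becomes $N^{-1/\delta}$, generically $N^{-1/(n+2)}$, although the plant itself can still be identified with error $O(N^{-1/2})$. To our knowledge, matching bounds for this problem were not previously available.

The proofs adapt several classical ideas. Moment matching by Chebyshev polynomials is a standard lower-bound device, see e.g. [10]. Exchanging a derivative for derivatives in other directions comes from the theory of box splines [11]. The plants of Section 4 are real analogues of self-orthogonal convolutional codes [12, 13].

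Section 2 states the problem, Section 3 treats a fixed plant, and Section 4 treats plants of high order. Examples and conclusions follow in Sections 5 and 6. All proofs are in the Appendix.

## Notation

The symbol $x$ denotes the unit delay. For a polynomial or power series, $\|\cdot\|_1$ is the sum of the moduli of its coefficients and $\|\cdot\|_0$ is the number of nonzero ones. For a function or signed measure, $\|\cdot\|_1$ is its total absolute mass. Thus $\|f'\|_1$ is the variation of a density $f$, jumps included. The total variation distance between two laws is the largest difference in the probability of an event. $T_m$ is the Chebyshev polynomial of degree $m$. Logarithms are natural, and constants $c,C>0$ may change from line to line.

## 2 Problem formulation: certifying a bound from a finite record

Up to a time shift of $v$, the system of [1] is

$$Az=Bu+v,\qquad y=z+d, \tag{1}$$

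where $A=1+a_1x+\dots+a_nx^n$ has degree $n$. We set $a_0=1$ and $a_i=0$ for $i>n$. A bounded trajectory is *admissible* if $|u|\le\bar u$, $|v|\le\bar v$ and $|d|\le\bar d$ at all times.

**Assumption 1** (Plant and bounds). $A$ has no zero in $|x|\le1$. The polynomial $B$ is nonzero, is coprime with $A$, and has $B(0)=0$. The bounds $\bar u,\bar d>0$ and an integer $o\ge\max(\deg A,\deg B)$ are known. The bound $\bar v$ is unknown, and units are such that $\bar v\in[1,2]$. □

A rate requires a quantitative form of the data coverage assumed in [1]. Fix $\kappa\in(0,1)$, which may be arbitrarily close to one.

**Assumption 2** (Noise). The samples $v(k)$, $k\ge1$, and $d(k)$, $k\in\mathbb Z$, are independent, with zero-mean densities $f_v$ and $f_d$. These are supported on $[-\bar v,\bar v]$ and $[-\bar d,\bar d]$, where they lie between $\kappa$ and $1/\kappa$ times the uniform density. The past $(u(k),v(k))_{k\le0}$ obeys the bounds, is independent of these samples, and is otherwise arbitrary. □

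An *instance* is a choice of $\bar v$, $f_v$, $f_d$ and the law of the past. In the *reference instance*, $\bar v=1$, the past input is zero, and all $v(k),d(k)$, $k\in\mathbb Z$, are independent and uniform.

For $k=1,\dots,N$, a *learner* chooses $u(k)\in[-\bar u,\bar u]$ from $y(1),\dots,y(k)$ and an independent random seed. Its output is a measurable function of the *record*, which consists of these data and the seed. We fix a failure probability $\beta\in(0,1/3)$.

The $p$-step predictors of [1] are $\hat z=Fy+Gu$, where $F$ contains the powers $x^p,\dots,x^{p+o-1}$ and $G$ contains $x,\dots,x^{p+o-1}$. Substitution in (1) shows that the supremum of $|z-\hat z|$ over admissible trajectories is

$$\epsilon_p(F,G)=\bar v\Big\|\frac{1-F}{A}\Big\|_1+\bar u\Big\|\frac{(1-F)B}{A}-G\Big\|_1+\bar d\,\|F\|_1 . \tag{2}$$

Its minimum $\epsilon_p^*$ is the optimal error bound of [1], with all admissible trajectories considered and the parameters unconstrained. Note that $\bar v\le\epsilon_p^*\le\bar z$, where $\bar z=\bar v\|1/A\|_1+\bar u\|B/A\|_1$.

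## 3 Learning the bounds of a fixed plant

### 3.1 Free distance and preliminary considerations

Define

$$\delta=\min_{h\in\mathbb R[x],\ h\ne0}\big(\|h\|_0+\|hA\|_0\big). \tag{3}$$

This is the free distance of the code whose words are $(h,hA)$.

To see its role, consider the residual

$$e=Ay-Bu=v+Ad. \tag{4}$$

The largest possible value of the filtered residual $he=hv+hAd$ determines $\bar v$. Coming within $\rho$ of that value requires $\|h\|_0+\|hA\|_0$ samples to be nearly extreme together. For the best filter, this has probability of order $\rho^\delta$. Theorem 1 will show that no other use of the record gives a better rate.

**Proposition 1.** One has $2\le\delta\le n+2$. Moreover, $\delta=n+2$ whenever all zeros of $A$ are real and positive, and also for Lebesgue-almost every $(a_1,\dots,a_n)$. □

### 3.2 A lower bound for every experiment

**Theorem 1.** Let Assumptions 1–2 hold. There is $c>0$, depending only on $A,\bar d,\kappa,\beta$, with the following property. For each $N\ge1$, put $\rho=cN^{-1/\delta}$. There is an instance with $\bar v=1+\rho$ and uniform measurement noise whose record, for every learner, is within total variation distance $\beta$ of the record in the reference instance. □

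This applies to each uncertainty description used in [1], and also to controllers designed without an explicit model.

**Corollary 1.** Even a learner that knows $A,B,f_d$ cannot estimate $\bar v$, or any given $\epsilon_p^*$, with error below $\rho/2$ and probability at least $1-\beta$ in both instances of Theorem 1.

Suppose, moreover, that a learner makes one of the following claims, and is correct with probability at least $1-\beta$ in both instances. Then the stated consequence holds in the reference instance with probability at least $1-2\beta$.

1. It claims an upper bound on $\epsilon_p^*$, or on the error (2) of a predictor of its choice. The bound exceeds that quantity by at least $\rho$.
2. It gives a model $\hat Az=\hat Bu+w$ with $\hat A(0)=1$, and claims that $|w|\le\bar w$ on all admissible trajectories. Then $\bar w$ exceeds the smallest valid bound for that model by at least $\rho$.
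3. It gives a causal deterministic controller, and claims that the closed loop started at rest satisfies $z(k)\le z_{\max}$ for all $k\ge1$ and all admissible $v,d$. Then in fact $z(k)\le z_{\max}-\rho$ for all such $k,v,d$. □

In particular, consider any rule for choosing $\alpha$, including inspection of the trend of $\underline\lambda_p$. Suppose it fulfils Assumption 4 of [1] with probability at least $1-\beta$ in every instance. Since $\underline\lambda_p\le\epsilon_p^*\le\bar z$, it must return $\alpha\ge1+\rho/\bar z$ with probability at least $1-2\beta$ in the reference instance.

**Remark 1.**

a) Theorem 1 also holds if both instances are modified so that the plant starts at rest.

b) The lower bound uses the fact that the shape of $f_v$ is unknown, as is usual in SM identification. Smoothness does not remove the dependence on the order. If the first $s\ge1$ derivatives of $f_v$ must be bounded by one on its support, Theorem 1 holds with $\rho=cN^{-(s+1)/(s+\delta)}$, where $c$ also depends on $s$. We do not claim that this exponent is sharp.

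### 3.3 A learning procedure with the optimal rate

1. Apply independent equiprobable inputs $\pm\bar u$. Estimate the coefficients $g_i$ of $B/A$ by
$$\hat g_i=\frac1{(N-i)\bar u^2}\sum_{k=i+1}^Ny(k)u(k-i),\qquad 1\le i\le2o.$$

2. Form a realization as in [15]. Let $\hat\nu$ be the number of singular values of $(\hat g_{i+j-1})_{i,j=1}^o$ above $N^{-1/4}$. Obtain $\hat A=1+\sum_{j=1}^{\hat\nu}\hat a_jx^j$ by solving
$$\hat g_{\hat\nu+i}+\sum_{j=1}^{\hat\nu}\hat a_j\hat g_{\hat\nu+i-j}=0,\qquad 1\le i\le\hat\nu.$$
Let $\hat B$ be $\hat A\sum_i\hat g_ix^i$ truncated at degree $\hat\nu$. If the equations are singular or $\hat A$ is unstable, stop with an arbitrary output.

3. Solve the linear program
$$\hat v=\min_{\lambda,\tilde z}\lambda\quad\text{s.t.}\quad
\begin{cases}|(\hat A\tilde z-\hat Bu)(k)|\le\lambda,&o<k\le N,\\ |y(k)-\tilde z(k)|\le\bar d,&1\le k\le N.\end{cases} \tag{5}$$

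4. For each $p$, minimize (2) with $(\hat A,\hat B,\hat v)$ in place of $(A,B,\bar v)$. Denote the value by $\hat\epsilon_p$ and a minimizer by $(\hat F_p,\hat G_p)$.

Program (5) is a data-consistency test of a familiar kind. It requires one noise sequence to explain all residuals, and so it tests all filters $h$ in (3) at once. The procedure uses neither $\delta$ nor $\kappa$.

**Theorem 2.** Let Assumptions 1–2 hold. There are $C,N_0$, depending only on $A,B,o,\bar u,\bar d,\kappa,\beta$, such that the following holds for $N\ge N_0$ with $\omega=CN^{-1/\delta}$. In every instance, with probability at least $1-\beta$,

$$|\hat v-\bar v|\le\omega,\qquad|\hat\epsilon_p-\epsilon_p^*|\le\omega,\qquad\epsilon_p(\hat F_p,\hat G_p)\le\hat\epsilon_p+\omega\qquad\text{for all }p\ge1. \tag{6}$$

□

Thus an inflation factor $1+O(N^{-1/\delta})$ makes all the bounds $\hat\epsilon_p$ valid together. By Corollary 1, no method can use a margin of smaller order.

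## 4 Learning the bounds of plants of high order

The constants above depend on the plant, whose order is unknown in [1]. We now ask what can be guaranteed uniformly. Set $\bar u=\bar d=1$, and let $\mathcal A_o$ be the class

$$B=x,\qquad\deg A\le o,\qquad\sum_{i\ge1}|a_i|\le\tfrac12 .$$

These plants are well conditioned at every order, since $\|A\|_1\le3/2$ and $\|1/A\|_1\le2$.

**Theorem 3.** Let Assumptions 1–2 hold. There are $c,C,N_0$, depending only on $\kappa,\beta$, such that for $N\ge N_0$:

1. If $o\ge8\log^2N$, then $\mathcal A_o$ contains a plant for which the conclusions of Theorem 1 and Corollary 1 hold with some $\rho\ge c/\log^2N$.
2. If $1\le o\le N^{1/4}$, then a learner that knows only the class and $\kappa$ achieves (6) with $\omega=C/\log^2N$. It does so with probability at least $1-\beta$, for every plant in $\mathcal A_o$ and every instance. □

Hence a margin $\rho$ that is valid for all orders costs at least $\exp(c/\sqrt\rho)$ samples, even if the plant is revealed to the learner. The learner in claim 2 differs from that of Section 3.3, and we make no claim about its computational cost.

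## 5 Examples

Consider the benchmark of [1], $160/((s+10)(s^2+1.6s+16))$, sampled with a zero-order hold at period $0.1$ and written in the form (1). It has a real pole $\exp(-1)$ and a complex pair with modulus $\exp(-0.08)$ and positive real part.

The four coefficients of $A$ are nonzero and alternate in sign, so a monomial $h$ gives weight five in (3). Any other $h$ has at least two terms. Moreover, $hA$ has at least three, because the nonzero roots of a binomial share one modulus. Hence $\delta=5$, and certifying a small margin $\rho$ takes a number of samples of order exactly $\rho^{-5}$. Our constants are not optimized, so this does not judge the particular choice $\alpha=1.1$, $N=1000$ made in [1].

Next take $A=1+ax+\dots+a^nx^n$, with $0<|a|<1$ and $n\ge2$. Every residual contains $n+2$ noise samples. However, $h=1-ax$ gives $hA=1-a^{n+1}x^{n+1}$, so $\delta\le4$. Equality holds because $hA$ is never a monomial and $A$ is not a binomial. The optimal rate is therefore $N^{-1/4}$ for every $n$. The dependence between residuals can thus lower the exponent $\delta$ by an arbitrary amount.

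## 6 Conclusions

Under Assumptions 1–2, the asymptotic guarantee of [1] can be strengthened, with a different estimator, to an error of order $N^{-1/\delta}$ at all horizons. No experiment or estimator does better. A learned controller that is robustly safe with high confidence must, under uniform noise, leave at least this order of margin unused. Over the high-order class of Section 4, the optimal error is of order $1/\log^2N$. The exact rate for smooth densities and the extension to several outputs are not settled here.

## Appendix

### Proof of Proposition 1

Both terms in (3) are at least one, and $h=1$ gives $\delta\le n+2$. If $A$ has $n$ positive zeros, counted with multiplicity, Descartes' rule of signs gives $\|hA\|_0\ge n+1$. Hence $\delta=n+2$.

For $n\ge1$, fix exponents $0\le k_1<\dots<k_n$. The determinant of the remainders of $x^{k_1},\dots,x^{k_n}$ modulo $A$ is a rational function of $(a_1,\dots,a_n)$. It vanishes exactly when a nonzero multiple of $A$ is supported on these exponents. By the preceding case it is not identically zero, so its zero set is null. Outside the countable union of these sets, $\|hA\|_0\ge n+1$ for all $h\ne0$. ∎

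### Two lemmas for the lower bounds

Let $f_0$ be the uniform density on $[-1,1]$, and put $\eta=(1-\kappa)/2$.

**Lemma 1.** Let $m\ge1$ and $0<\rho\le\eta/(4m^2)$. There is an even density $f_1$, allowed by Assumption 2 with $\bar v=1+\rho$, and a compactly supported function $\psi$ such that

$$\|f_1'\|_1\le2,\qquad f_1-f_0=\psi^{(m)},\qquad\|\psi\|_1\le\rho\,(14m\rho/\eta)^m .$$

Moreover, $\|f_1-f_0\|_1\le(1+4m^2)\rho$.

*Proof.* Put $\ell=4m^2\rho/\eta\le1$, $t_*=1+\rho$, and

$$t_j=1-\ell\sin^2\frac{j\pi}{2m},\qquad0\le j\le m.$$

Let $\lambda_j$ be the value at $t_*$ of the $j$-th Lagrange basis polynomial for these nodes. Then $\sum_j\lambda_j=1$, $\lambda_0\ge1$, and $\lambda_j$ has sign $(-1)^j$. The polynomial $T_m(1+2(t-1)/\ell)$ equals $(-1)^j$ at $t_j$, so

$$\sum_j|\lambda_j|=T_m\Big(1+\frac{\eta}{2m^2}\Big)\le T_m\Big(\cosh\frac{\sqrt\eta}m\Big)=\cosh\sqrt\eta\le1+\eta .$$

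Therefore

$$|\lambda_0-1|+\sum_{j\ge1}|\lambda_j|\le\eta. \tag{7}$$

Let $\mu$ have mass $\lambda_j$ at each $t_j$ and mass $-1$ at $t_*$, and put $\Delta(t)=\mu((-\infty,t])$. This function equals one on $[1,t_*)$, has modulus at most $\eta$ on $[1-\ell,1)$, and vanishes elsewhere. Define, almost everywhere,

$$f_1(t)=f_0(t)+\tfrac12\big(\Delta(t)+\Delta(-t)\big). \tag{8}$$

On $[-t_*,t_*]$, its ratio to the uniform density lies in $[1-\eta,(1+\eta)^2]\subset[\kappa,1/\kappa]$. By (7), $\|f_1'\|_1\le1+\eta$. Also $\|f_1-f_0\|_1\le\rho+\eta\ell$.

The measure $\mu$ annihilates polynomials of degree at most $m$. Hence $\psi_+(t)=\frac1{m!}\int(t-s)_+^m\,d\mu(s)$ has compact support, and $\psi_+^{(m)}=\Delta$. For smooth $g$, the interpolation remainder formula gives

$$\Big|\int\psi_+\,g^{(m+1)}\Big|=\Big|\int g\,d\mu\Big|\le\frac{\prod_j(t_*-t_j)}{(m+1)!}\,\sup|g^{(m+1)}| .$$

By duality and $m!\ge m^m\exp(-m)$,

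$$\|\psi_+\|_1\le\frac{\rho(\ell+\rho)^m}{(m+1)!}\le\frac{\rho\,(5m^2\rho/\eta)^m}{m!}\le\rho\,(14m\rho/\eta)^m .$$

Take $\psi(t)=\frac12(\psi_+(t)+(-1)^m\psi_+(-t))$. Since $m\ge1$, the identity $f_1-f_0=\psi^{(m)}$ also shows that $\int f_1=1$. ∎

Identify finitely supported sequences with Laurent polynomials. Label the noise samples by $\Xi=\{v_j,d_j:j\in\mathbb Z\}$. By (4), the sample $v_j$ enters $e$ along the vector $x^j$, and $d_j$ enters along $x^jA$. Let $\partial_\xi$ denote the directional derivative along the vector of $\xi\in\Xi$. These operators commute, and a linear relation between vectors gives the same relation between derivatives.

**Lemma 2.** Suppose that

$$\partial_{v_0}^m=\sum_Uc_U\prod_{\xi\in U}\partial_\xi, \tag{9}$$

where $U$ ranges over finitely many $m$-element subsets of $\Xi\setminus\{v_0\}$. Let $f_1$ be a density with $\|f_1'\|_1\le2$ and $f_1-f_0=\psi^{(m)}$, for a compactly supported integrable $\psi$. Modify the reference instance by drawing $v(k)$ from $f_1$ for $k\ge1$. For every learner, the two records have total variation distance at most

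$$N\,V^m\,\|\psi\|_1\sum_U|c_U|,\qquad V=\max(2,1/\bar d).$$

*Proof.* In both instances the past input is zero and $y=A^{-1}(Bu+e)$. Since $B(0)=0$, recursion on time expresses the record as the same function of the seed and $(e(k))_{k\le N}$. It therefore suffices to compare the laws of this residual sequence. Change the densities of $v(1),\dots,v(N)$ one at a time.

For the change at time $k$, shift (9) by $k$. Let $J$ consist of $v_k$ and the finitely many labels occurring in that identity. The contribution to $e$ from outside $J$ is independent of the samples in $J$, and its law does not change in this step. We need only compare the laws of the contribution from $J$, which lies in a finite-dimensional space.

Let $\nu_\xi$ be the law of sample $\xi$ times its vector. The distributional derivative $\partial_\xi\nu_\xi$ is the image, on that line, of the derivative of the sample's density. Thus $\|\partial_\xi\nu_\xi\|_1\le V$. Let $\Psi$ be the image of $\psi(t)\,dt$ under $t\mapsto tx^k$, and put $J'=J\setminus\{v_k\}$. The difference between the two laws is

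$$(\partial_{v_k}^m\Psi)*\Big(\mathop{*}_{\xi\in J'}\nu_\xi\Big)=\sum_Uc_U\,\Psi*\Big(\mathop{*}_{\xi\in U}\partial_\xi\nu_\xi\Big)*\Big(\mathop{*}_{\xi\in J'\setminus U}\nu_\xi\Big).$$

No factor is differentiated twice, so this measure has norm at most $V^m\|\psi\|_1\sum_U|c_U|$. Summing over $k$ completes the proof. ∎

### Proof of Theorem 1

*Recovery from erasures.* Let $S\subset\Xi$ have at most $\delta-1$ elements. We claim that the vector $1$ is a finite linear combination of the vectors labelled by $\Xi\setminus S$.

Otherwise, some linear functional $\phi$ on the Laurent polynomials vanishes on all those vectors and has $\phi(1)=1$. Since $S$ is finite, $h=\sum_j\phi(x^j)x^{-j}$ is a nonzero Laurent polynomial. The coefficient of $x^{-j}$ in $hA$ is $\phi(x^jA)$. Hence

$$\|h\|_0+\|hA\|_0\le|S|<\delta .$$

After multiplying $h$ by a power of $x$, this contradicts (3).

*Construction of (9).* The identity holds for $m=0$, with $U=\emptyset$. Suppose it holds for some $m\le\delta-2$, and multiply it by $\partial_{v_0}$. In the term indexed by $U$, apply the claim to $S=U\cup\{v_0\}$. This writes the new factor as a finite combination of derivatives $\partial_\xi$ with $\xi\notin S$, and gives (9) for $m+1$. So (9) holds for $m=\delta-1$, with coefficients depending only on $A$.

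*Conclusion.* With this $m$, Lemmas 1 and 2 bound the distance between the records by $CN\rho^\delta$, provided $\rho\le\eta/(4m^2)$. Take $\rho=cN^{-1/\delta}$ with $c$ small enough. ∎

### Proof of Corollary 1

Consider the event that the learner's output would be correct for $\bar v=1+\rho$. It depends only on the record. It has probability at least $1-\beta$ in the second instance, and so at least $1-2\beta$ in the reference instance.

The series $(1-F)/A$ has constant term one. Raising $\bar v$ by $\rho$ therefore raises every value (2), and its minimum, by at least $\rho$. This proves claim 1. Claim 2 follows in the same way from $w=(\hat A/A)v+(\hat AB/A-\hat B)u$.

For claim 3, take any $v$ with $|v|\le1$ and add $\rho$ to $v(k)$ alone. By causality and $B(0)=0$, this adds exactly $\rho$ to $z(k)$. Safety for the bound $1+\rho$ gives $z(k)+\rho\le z_{\max}$.

Finally, the events that an estimate lies at distance less than $\rho/2$ from each of the two true values are disjoint. In the reference instance their probabilities would sum to at least $2-3\beta>1$. ∎

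### Proof of Remark 1

*Claim a).* Set $v(k)=d(k)=0$ for $k\le0$. For all but a bounded number of times $k\ge1$, the shifted identity (9) involves only positive times, and the proof of Lemma 2 applies. Each remaining step costs at most $\|f_1-f_0\|_1\le C\rho$. The total is $C(N\rho^\delta+\rho)$, which is at most $\beta$ for small $c$.

*Claim b).* Let $m=\delta-1$. Choose smooth $\chi_0,\dots,\chi_{m-1}$, compactly supported in $(-1,0)$, with $\int t^i\chi_j=\mathbf 1_{i=j}$ for $0\le i,j<m$. In (8), use

$$\Delta(1+t)=\mathbf 1_{[0,\rho)}(t)-\sum_{j<m}\frac{(\rho/\ell)^{j+1}}{j+1}\chi_j(t/\ell),\qquad\ell=C_0\rho^{1/(s+1)} .$$

For $q\le s$, the $q$-th derivative of the sum is $O(\rho/\ell^{q+1})$. For large $C_0$ and small $\rho$, the density $f_1$ therefore satisfies Assumption 2, the derivative bounds, and $\|f_1'\|_1\le2$.

The moments of $\Delta$ of order below $m$ vanish, and $\|\Delta\|_1\le C\rho$. Its $m$-fold primitive thus has compact support and norm at most $C\rho\ell^m$. Lemma 2 gives the distance bound $CN\rho^{(s+\delta)/(s+1)}$. ∎

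### Proof of Theorem 2

*Identification.* Write $y(k)=\sum_{j=1}^{k-1}g_ju(k-j)+y^0(k)$. The sequence $y^0$ is independent of the experimental input, and $|y^0|\le\bar z+\bar d$.

In $\hat g_i$, the term $j=i$ contributes exactly $g_i$. For each $j\ne i$, the products $u(k-i)u(k-j)$ are centered and uncorrelated over $k$. So are the products $u(k-i)y^0(k)$. Minkowski's inequality gives

$$\big(\mathbb E|\hat g_i-g_i|^2\big)^{1/2}\le\frac{\|B/A\|_1+(\bar z+\bar d)/\bar u}{\sqrt{N-i}} . \tag{10}$$

Put $\nu=\max(\deg A,\deg B)$. By coprimeness and Kronecker's theorem, $(g_{i+j-1})_{i,j=1}^o$ has rank $\nu$ and a nonsingular leading $\nu\times\nu$ block. With exact coefficients and $\hat\nu=\nu$, step 2 therefore returns $A,B$.

By (10) and Markov's inequality, all $2o$ errors are at most $CN^{-1/2}$ with probability at least $1-\beta/2$. On this event, for large $N$, we have $\hat\nu=\nu$ and

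$$\|\hat A-A\|_1+\|\hat B-B\|_1+\|1/\hat A-1/A\|_1\le CN^{-1/2}. \tag{11}$$

The bound on the last term, and the stability of $\hat A$, follow from a Neumann series.

*The disturbance bound.* Taking $\tilde z=z$ in (5) and using (11) gives $\hat v\le\bar v+CN^{-1/2}$.

Conversely, let $\tilde z$ be optimal and put $\tilde d=y-\tilde z$. Then $|\tilde d|\le\bar d$ and $|\tilde z|\le\bar z+2\bar d$. By (11),

$$|(v+Ad-A\tilde d)(k)|=|(A\tilde z-Bu)(k)|\le\hat v+CN^{-1/2},\qquad o<k\le N .$$

Let $h$ attain (3), and put $k_0=o+\deg h+1$. Filtering by $h$ gives, for $k_0\le k\le N$,

$$(hv)(k)+(hAd)(k)\le\|h\|_1(\hat v+CN^{-1/2})+\|hA\|_1\bar d . \tag{12}$$

The left side contains exactly $\delta$ independent samples. For $\sigma\in(0,1]$, let $E_k$ be the event that each has the sign of its coefficient and modulus at least $1-\sigma$ times its bound. Then $\mathbb P(E_k)\ge(\kappa\sigma/2)^\delta$. On $E_k$, (12) yields

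$$\hat v\ge\bar v-\sigma(\bar v+\|A\|_1\bar d)-CN^{-1/2}.$$

The events $E_{k_0},E_{2k_0},\dots$ involve disjoint samples. The probability that none occurs by time $N$ is at most $\exp(-\lfloor N/k_0\rfloor(\kappa\sigma/2)^\delta)$. This is at most $\beta/2$ for $\sigma=CN^{-1/\delta}$. Since $\delta\ge2$, we obtain $|\hat v-\bar v|\le CN^{-1/\delta}$ with probability at least $1-\beta$.

*All horizons.* Put

$$D=\|\hat v/\hat A-\bar v/A\|_1+\bar u\,\|\hat B/\hat A-B/A\|_1 .$$

At any $(F,G)$, the true and estimated versions of (2) differ by at most $(1+\|F\|_1)D$. Comparison with $F=G=0$ shows that a minimizer of either version satisfies $\bar d\|F\|_1\le\bar z+D$. Evaluating at the two minimizers gives, for every $p$,

$$\max\big\{|\hat\epsilon_p-\epsilon_p^*|,\ \epsilon_p(\hat F_p,\hat G_p)-\hat\epsilon_p\big\}\le\Big(1+\frac{\bar z+D}{\bar d}\Big)D . \tag{13}$$

Since $D\le CN^{-1/\delta}$, this proves (6). ∎

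### Proof of Theorem 3

*Proof of claim 1).* By Bertrand's postulate, choose an odd prime $m\in[\log N,2\log N]$. We use the Erdős–Turán set [14],

$$r_i=2mi+(i^2\bmod m),\qquad0\le i<m .$$

It has $r_0=0$ and $r_i<2m^2$, and the differences $r_j-r_i$, $i\ne j$, are all distinct. Take

$$A=1+\frac1{2m}\sum_{i=1}^{m-1}x^{r_i}.$$

This plant belongs to $\mathcal A_o$. Expanding $x^{-r_i}A$ gives the $m$ identities

$$\partial_{v_0}=\frac1{a_{r_i}}\Big(\partial_{d_{-r_i}}-\sum_{j\ne i}a_{r_j}\partial_{v_{r_j-r_i}}\Big),\qquad0\le i<m .$$

Their right sides use pairwise disjoint labels, none equal to $v_0$. In each, the moduli of the coefficients sum to at most $5m$. Their product is therefore an identity (9) with $\sum_U|c_U|\le(5m)^m$.

Set $\rho=\eta/(420m^2)\ge c/\log^2N$. Lemmas 1 and 2, with $V=2$, bound the distance between the records by

$$N\rho\,(140m^2\rho/\eta)^m=N\rho\,3^{-m}\le\rho .$$

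This is at most $\beta$ for large $N$. The proof of Corollary 1 applies unchanged.

*Proof of claim 2).* We first show that two transforms of the residual determine $\bar v$ in a stable way, and then estimate them. Constants depend only on $\kappa,\beta$.

Fix an integer $r\ge2$, a plant $A$ in the class, and $j\in\{1,\dots,o\}$. Let $f=(f_v,f_d)$ be a pair allowed by Assumptions 1–2, and let $e=v+Ad$ be the corresponding stationary sequence. On $I=[-3r,3r]$ define

$$M(t)=\mathbb E\exp(te(0)),\qquad L(t)=\mathbb E\Big[e(j)\,\frac{\exp(te(0))-1}{t}\Big],$$

with $L(0)$ given by continuity. Write $\Phi_j(A,f)=(M,L)$, and let $\|\cdot\|_I$ denote the supremum norm on $I$.

*Stability.* Suppose that $j$ maximizes $|a_j|$ over $1\le j\le o$. Let $f,\tilde f$ be two allowed pairs, with disturbance bounds $\bar v$ and $\bar v+\rho$, where $\rho\ge0$. Put $\zeta=\|\Phi_j(A,f)-\Phi_j(A,\tilde f)\|_I$. We prove that

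$$\rho^2\le Cr^{-4}+C^r\zeta . \tag{14}$$

Let $K(t)=\log\mathbb E\exp(td(0))$ and $R(t)=K'(t)/t$, with tildes denoting the second pair. The zero means imply that $K\ge0$, that $M\ge1$, and that $R$ extends continuously to zero. The only samples shared by $e(0)$ and $e(j)$ are among the $d(-i)$, $i\ge0$. Independence gives

$$\frac{L(t)}{M(t)}=a_jR(t)+\sum_{i\ge1}a_{i+j}a_iR(a_it).$$

On $I$ we have $M,|L|\le C^r$, so the left sides for the two pairs differ by at most $C^r\zeta$. Also $\sum_{i\ge1}|a_{i+j}a_i|\le|a_j|/2$. Subtracting and taking suprema yields

$$|a_j|\,\|R-\tilde R\|_I\le C^r\zeta .$$

Now $|K(t)-\tilde K(t)|\le\frac12t^2\|R-\tilde R\|_I$ on $I$, and $\sum_{i\ge1}a_i^2\le|a_j|/2$. Hence $\sum_{i\ge1}K(a_it)$ differs between the two pairs by at most $C^r\zeta$. This involves no division by $a_j$. Since

$$\mathbb E\exp\big(t(v(0)+d(0))\big)=M(t)\exp\Big(-\sum_{i\ge1}K(a_it)\Big),$$

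the moment generating functions of $v(0)+d(0)$ differ by at most $C^r\zeta$ on $I$.

Consider the polynomial

$$Q(w)=\frac{1-T_r(w)}{r^2(1-w)} .$$

Recall that $|T_r|\le1$ and $|T_r'|\le r^2$ on $[-1,1]$, while $T_r'\ge r^2$ on $[1,\infty)$. Thus

$$0\le Q(w)\le\min\Big\{1,\frac2{r^2(1-w)}\Big\}\quad(0\le w<1),\qquad Q(w)\ge1\quad(w\ge1).$$

Also $\deg Q^3<3r$, and $\|Q^3\|_1\le C^r$ by the Chebyshev recurrence. Put $X=\bar v+1-v(0)-d(0)$. Expanding $Q^3$ shows that the two expectations of $Q(\exp(-X))^3$ differ by at most $C^r\zeta$.

Under $f$, the variable $X$ lies in $[0,6]$ and has density at most $Ct$ at $t$. On this interval $1-\exp(-t)\ge t/7$. The expectation is therefore at most

$$C\int_0^\infty t\min\{1,(r^2t)^{-3}\}\,dt\le Cr^{-4}.$$

Under $\tilde f$, the expectation is at least

$$\mathbb P(X\le0)\ge\mathbb P\big(v(0)\ge\bar v+\rho/2\big)\,\mathbb P\big(d(0)\ge1-\rho/2\big)\ge\kappa^2\rho^2/32 .$$

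This proves (14).

*Estimation of the plant.* Use the input of Section 3.3 and put $\Gamma=1+\sum_{i=1}^o\hat g_{i+1}x^i$. In this paragraph, all series are truncated at degree $o$. Choose $\hat A$ in the class to minimize $\|\hat A\Gamma-1\|_1$, and put $\tau=\|\Gamma-1/A\|_1$. Comparison with $A$ gives, in turn,

$$\|\hat A\Gamma-1\|_1\le\tfrac32\tau,\qquad\|\hat A/A-1\|_1\le3\tau,\qquad\|\hat A-A\|_1\le\tfrac92\tau .$$

By (10), $\mathbb E\tau\le Co/\sqrt N$. Thus $\|\hat A-A\|_1\le CN^{-1/4}$ with probability at least $1-\beta/2$.

*Estimation of the transforms.* Put $\hat e=\hat Ay-xu$. Define $\hat\Phi_j$ by replacing the expectations in $M,L$ with averages over the pairs $(\hat e(k),\hat e(k+j))$, $o<k\le N-o$.

First suppose the true residuals are used. These pairs are stationary, and independent at lags above $2o$. Since $|e|\le4$, an empirical moment of total degree $l$ has standard deviation at most $C4^l\sqrt{o/N}$. Expanding the exponentials bounds the expected error on $I$ by $C^r\sqrt{o/N}$. The sum over $j\le o$ is at most $C^rN^{-1/8}$.

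Since $|y|\le7$, replacing $e$ by $\hat e$ changes the averages by at most $C^r\|\hat A-A\|_1$. Replacing $A$ by $\hat A$ in $\Phi_j(A,f)$ has an effect bounded in the same way. By Markov's inequality, with overall probability at least $1-\beta$, the true pair $f$ satisfies

$$\max_{j\le o}\|\hat\Phi_j-\Phi_j(\hat A,f)\|_I\le C^rN^{-1/8}.$$

*Conclusion.* Let $j\in\{1,\dots,o\}$ maximize $|\hat a_j|$. Choose an allowed pair $\hat f$ that minimizes $\|\hat\Phi_j-\Phi_j(\hat A,\hat f)\|_I$ to within $1/N$. A measurable choice is the first such pair in a fixed countable $L^1$-dense family of allowed pairs. Let $\hat v$ be its disturbance bound.

The triangle inequality and (14), applied to $\hat A$, give

$$|\hat v-\bar v|^2\le Cr^{-4}+C^rN^{-1/8}.$$

Take $r=\lfloor c\log N\rfloor$, with $c$ so small that $C^r\le N^{1/16}$. Then $|\hat v-\bar v|\le C/\log^2N$.

Finally, apply step 4 of Section 3.3 with $\hat B=x$. In this class $\bar z\le6$, and $D\le C(|\hat v-\bar v|+\|\hat A-A\|_1)$. So (13) gives (6). ∎
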